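# Optimal Regret under One-Component Local Differential Privacy in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trivedi and Hemachandra define local differential privacy (LDP) for multi-agent reinforcement learning through datasets that differ in one component. We study the best regret this definition permits when a component is one stage of a trajectory. The setting is a linear mixture MDP with $n$ agents, feature dimension $nd$ ($d\ge2$), horizon $H\ge4$, known rewards, a fixed initial state, Markov policies and $\epsilon\le1$.

Suppose that changes of $m$ stages are protected, that $\delta>0$, and that the number of episodes satisfies $K\ge\mathrm{poly}(ndH,\log K)/\delta^2$. Then, up to a factor $O(\log^{5/4}H)$, the minimax regret is
$$ndH^{3/2}\sqrt{K/\kappa},\qquad \kappa=\delta+\min\{\epsilon/m,\ H\epsilon^2/m^2\}.$$
A computationally inefficient algorithm attains this rate using only noise with bounded support. The formula fails at $\delta=0$. For $nd\ge17$, $H\ge32$ and large $K$, pure privacy of a single stage forces regret $\Omega(ndH^2\sqrt K/(\epsilon\log H))$. For $\delta=K^{-a}$, the change occurs at $a=1/2$.

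**Keywords** Differential privacy · Regret lower bounds · Bounded noise mechanisms · Finite horizon MDP · Linear function approximation · Stopping times

## 1 Introduction

In locally private multi-agent reinforcement learning (MARL), each episode belongs to a user, and the server sees only a randomized message about it. Trivedi and Hemachandra, henceforth TH, study this problem for linear mixture MDPs of dimension $D=nd$. They state a regret bound $\widetilde O(D^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon)$ for Gaussian and Laplace noise, and similar bounds for two noises with bounded support. They ask for better upper bounds, a matching lower bound, and a closer study of bounded noise.

Their definition of privacy has an unusual feature. Single-agent work requires any two trajectories to be indistinguishable, whereas TH compare datasets that differ in one component. This raises two questions. 1) What is the optimal regret under the weaker definition, between the extremes $(\epsilon,0)$ and $(0,\delta)$? 2) Can bounded noise, which needs $\delta>0$, attain a regret that no pure mechanism can?

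We answer the first question when $\delta>0$ and $K$ is large, and we answer the second affirmatively. All results are for the model of Section 2, with known rewards, a fixed initial state and Markov policies. Our contributions are

(a) For $d\ge2$ and all $\epsilon,\delta\in[0,1]$, every learner has regret $\Omega(\min\{HK,DH^{3/2}\sqrt{K/\kappa}\})$ (Section 6.1).

(b) For $\delta>0$, an algorithm matches this bound up to a factor $O(\log^{5/4}H)$ and an additive term $\mathrm{poly}(DH,\log K)/\delta$ (Sections 3–5). Its main ingredient is a private, exactly unbiased report of a martingale, with noise that adapts to the martingale's local variation.

(c) An additive term of this kind is necessary. For $D\ge17$ and $H\ge32$, even one-stage privacy forces regret $\Omega(DH^2\min\{\sqrt K/\epsilon,1/\delta\}/\log H)$, as long as this is at most $HK$ (Section 6.2). At $\delta=0$, this exceeds the lower bound of Liao et al. (2021) by $\sqrt H/\log H$, under a weaker privacy requirement.

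(d) Under the conditions in (c), take one-stage privacy with $\epsilon\ge1/H$. As $K\to\infty$, bounded noise with any fixed $\delta>0$ beats every pure mechanism by a factor $\Omega(\sqrt{H/\epsilon}/\log^{9/4}H)$ (Section 7).

## 2 One-Component LDP for MARL

### 2.1 Episodic MARL

There are $n$ agents, a finite global state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, and a horizon $H\ge4$. Every episode starts at $s_{in}$. The average reward $\bar r_h(s,a)\in[0,1]$ is known. The regret analysis of TH likewise charges nothing for learning it. We keep their assumption on the transitions.

**Assumption 1.** *For a known feature map $\phi$ with values in $\mathbb R^D$, $D=nd$, we have $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^\star\rangle$ and $\|\theta^\star_h\|_2\le\sqrt D$. Moreover, $\|\sum_{s'}\phi(s'|s,a)V(s')\|_2\le H$ for all $s,a$ and all $V:\mathcal S\to[0,H]$.*

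Let $\Theta$ be the set of all $\theta=(\theta_1,\dots,\theta_H)$ that obey this norm bound and define transition kernels. Taking $V$ to be $H$ times an indicator gives
$$\textstyle\sum_{s'}|\langle\phi(s'|s,a),z\rangle|\le2\|z\|_2\qquad(z\in\mathbb R^D).\tag{1}$$

As in TH, a policy $\pi=(\pi_h)$ is deterministic and Markov. Each agent plays its own coordinate of $\pi_h(s_h)$. Write $V^\pi_\theta$ for the value at $s_{in}$. The regret is
$$R_K=\mathbb E\sum_{k=1}^K\big(\max_\pi V^\pi_{\theta^\star}-V^{\pi_k}_{\theta^\star}\big).$$

### 2.2 LDP for $m$ components

A user's data is the trajectory $\tau=((s_h,a_h))_{h\le H}$. Its components are its $H$ stages.

**Definition 1.** *A mechanism $\mathcal M$ is $(\epsilon,\delta,m)$-LDP if*
$$\Pr(\mathcal M(\tau)\in U)\le e^\epsilon\Pr(\mathcal M(\tau')\in U)+\delta$$
*for all measurable $U$ and all $\tau,\tau'$ that differ in at most $m$ components.*

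TH do not specify what a component is. If it is one stage of the commonly observed trajectory, their definition is the case $m=1$. If each agent's record may change at its own stage, then $m=\min\{n,H\}$ suffices. The case $m=H$ is the usual LDP for trajectories.

Before episode $k$, the learner chooses a policy and an $(\epsilon,\delta,m)$-LDP mechanism, using earlier messages and its own randomness. It observes only the output of that mechanism. The learner knows everything except $\theta^\star$. Let $R_K^\star(\epsilon,\delta,m)$ be the minimax regret over $\theta^\star\in\Theta$, maximized over the state and action spaces, features and rewards.

Throughout, $\epsilon,\delta\in[0,1]$, $1\le m\le H$, and
$$\eta=\epsilon/m,\qquad\kappa=\delta+\min\{\eta,H\eta^2\},\qquad\bar D=DH,\qquad\iota=\log(DHK).$$
The letters $c,C$ denote positive absolute constants. The Laplace law with scale $b$ is $\mathrm{Lap}(b)$. We write $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $\mathsf h_\pi(\theta,\theta')$ for this distance between the two trajectory laws under $\pi$.

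## 3 The algorithm

The algorithm alternates between fitting a rough model and correcting it. For the first task it uses the *disclosure mechanism*, which outputs $\tau$ with probability $\delta$ and a blank otherwise. This mechanism is $(0,\delta,H)$-LDP.

For the second task, fix a policy $\pi$ and a model $\hat\theta$. Let $V_t$ be the value functions of $\pi$ under $\hat\theta$, and put
$$r_t=\bar r_t(s_t,\pi_t(s_t)),\qquad M_t=\sum_{u<t}r_u+V_t(s_t)\in[0,H].$$
Then $M_1=V^\pi_{\hat\theta}$ is a public constant, and $M_H$ is the total reward.

Let $\hat{\mathbb E}$ denote expectation under $(\pi,\hat\theta)$. Conditioning on $s_{1:t}$ means running the model forward from $s_t$, so it is defined even for histories of probability zero. Under $\hat{\mathbb E}$, the process $M_t$ is a martingale from every history.

**Definition 2.** *A $(w,v)$-report is a mechanism, depending on $(\pi,\hat\theta)$, with real outputs $Y_1,\dots,Y_B$, where $B\le H$. It comes with sets of stages $I_b$ that do not depend on $(\pi,\hat\theta)$ and satisfy $|I_b|\le w$ and $\sum_b|I_b|\le2H$. With $F_b(\tau)=\mathbb E[Y_b|\tau]$, the following hold for trajectories starting at $s_{in}$:*

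- *(R1) $|F_b|\le H$ and $\sum_bF_b=M_H-M_1$.*
- *(R2) $\hat{\mathbb E}F_b=0$, and $\hat{\mathbb E}[F_b|s_{1:t+1}]$ does not depend on $s_{t+1}$ when $t\notin I_b$.*
- *(R3) $\sum_b\hat{\mathbb E}Y_b^2\le v$, and $\mathbb E[Y_b^2|\tau]\le Hv$ for all $b$ and $\tau$.*

By (R2), the mean of $Y_b$ depends, to first order, on only $wD$ parameters. The product $wv$ will determine the regret.

Let $\Theta_0\subset\Theta$ be a product of stagewise $(HK)^{-2}$-nets, so that $\log|\Theta_0|\le C\bar D\iota$. For sufficiently large constants $C_0,C_1$, set
$$\zeta_N=\frac{C_0\bar D^8\iota^2}{\delta N},\qquad\beta_N=C_1D\sqrt{\frac{Hwv\log(HK/N)}{N}}+24\bar D^3\zeta_N.$$

**Algorithm 1.** Let $\Pi$ be the set of all policies. For $N=1,2,4,\dots$, until $K$ users have been served:

1. *Model.* Serve $N$ users with policies from $\Pi$ and the disclosure mechanism. Obtain $\hat\theta$ as in Lemma 2.
2. *Correction.* Serve $N$ users with policies from $\Pi$ and the $(w,v)$-report. Obtain estimates $\hat V(\pi)\in[0,H]$ as in Lemma 3.
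3. *Elimination.* Keep the policies with $\hat V(\pi)\ge\max_{\pi'\in\Pi}\hat V(\pi')-2\beta_N$.

Each user sends one message, which any one agent can compute. The algorithm enumerates policies and models, so it is not computationally efficient.

## 4 Preliminary Results

The following lemmas are common to all reports. The first shows that the error of linearization is of second order in the Hellinger distance.

**Lemma 1.** *Fix $\pi$, $\hat\theta$ and a report. There are vectors $x_{\pi,b}\in\mathbb R^{D|I_b|}$, known to the learner, such that for all $\theta\in\Theta$,*
$$\big|\mathbb E^\pi_\theta Y_b-\langle x_{\pi,b},(\theta_t-\hat\theta_t)_{t\in I_b}\rangle\big|\le8H^2\,\mathsf h^2_\pi(\theta,\hat\theta).$$

**Lemma 2.** *Let $\theta^\star\in\Theta_0$, $\delta>0$ and $N\le K$. Step 1 can be carried out so that, with probability at least $1-1/K$, $\max_{\pi\in\Pi}\mathsf h_\pi^2(\hat\theta,\theta^\star)\le\zeta_N$.*

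**Lemma 3.** *Suppose the conclusion of Lemma 2 holds. Step 2 can be carried out so that, with probability at least $1-N/K$, $\max_{\pi\in\Pi}|\hat V(\pi)-V^\pi_{\theta^\star}|\le\beta_N$.*

The proofs are in Appendices A, B and C.

## 5 Noise adding mechanisms

### 5.1 Two simple reports

The *disclosure report* outputs $Y_b=(M_{b+1}-M_b)/\delta$ for all $b<H$ with probability $\delta$, and zeros otherwise. It is $(0,\delta,H)$-LDP. Martingale increments are orthogonal, so it is a $(1,H^2/\delta)$-report with $I_b=\{b\}$.

The *Laplace report* outputs the single number $M_H-M_1+\mathrm{Lap}(1/\eta)$. Changing $m$ stages changes the total reward by at most $m$, so it is $(\epsilon,0,m)$-LDP. It is an $(H,H^2+2/\eta^2)$-report.

### 5.2 The stopped Laplace report

We would like to report $M_t$ about once every $1/\eta$ stages. The difficulty is that one state can change $M_t$ by order $H$, while clipping $M_t$ creates a bias that destroys (R2). We therefore report $M_t$ at a randomized stopping time that stops only inside a public interval. The interval doubles in width until the stop occurs. Optional stopping then removes the bias exactly.

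Let $\eta>0$, and put
$$J=\lceil\log_2H\rceil+1,\quad\gamma=\frac1{300\sqrt J},\quad u=\Big\lceil\frac8{\gamma\eta}\Big\rceil,\quad L=Ju,\quad\rho_i=2^iL.$$
Thus $L\le C\log^{3/2}(H)/\eta$. Assume $L\le H$.

Divide the stages into $B-1=\lfloor H/L\rfloor$ blocks of length $L$ and a last, possibly empty, block. Let $R_b$ be the reward collected in block $b$, and let $\tilde R_b=R_b+\mathrm{Lap}(\gamma L)$. All noises are independent.

Each block $b<B$ has a centre $c_b\in[0,H]$, with $c_1=M_1$. Divide the block into consecutive windows $W_0,\dots,W_{J-1}$ of length $u$. For $t\in W_i$, let
$$y_t=M_t-\sum_{b'<b}R_{b'},\qquad\chi_t=\mathbf 1\{|V_t(s_t)-c_b|\le\rho_i\}.$$
Note that $y_t$ depends only on block $b$. Define
$$g_i=\frac1u\sum_{t\in W_i}\chi_t(y_t-c_b),\qquad o_i=1-\frac1u\sum_{t\in W_i}\chi_t,$$
$$\tilde g_i=g_i+\mathrm{Lap}(\gamma\rho_i),\qquad\tilde o_i=o_i+\mathrm{Lap}(\gamma),\qquad U_b=c_b+\sum_{i<J}\tilde g_i\prod_{j<i}\tilde o_j.$$
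The next centre $c_{b+1}$ is the projection of $U_b$ onto $[0,H]$. With $U_0=M_1$, $\tilde R_0=0$ and $U_B=\tilde R_B$, the outputs are
$$Y_b=\tilde R_{b-1}+U_b-U_{b-1},\qquad b=1,\dots,B.$$

**Theorem 1.** *If $L\le H$, this mechanism is $(\epsilon,0,m)$-LDP and is a $(2L,CH^2)$-report.*

The proof is in Appendix D.

### 5.3 Regret, and noise with bounded support

**Theorem 2.** *Let $\delta>0$. With one of the three reports above, Algorithm 1 is $(\epsilon,\delta,m)$-LDP and satisfies*
$$R_K\le CDH^{3/2}\sqrt{K/\kappa}\,\log^{5/4}H+C\bar D^{11}\iota^3/\delta .$$
*The same guarantees hold for a version whose messages are randomized only by adding noises with bounded support.*

The bounded version uses bounded Laplace noise, and uniform noise with an atom at zero. The proof is in Appendix E.

## 6 Lower bounds

### 6.1 A lower bound for all privacy parameters

**Theorem 3.** *If $d\ge2$, then for all $K\ge1$,*
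$$R_K^\star(\epsilon,\delta,m)\ge c\min\big\{HK,\ DH^{3/2}\sqrt{K/\kappa}\big\}.$$

We use the two-state form of the hard instance of Zhou et al. (2021), in which a trajectory is determined by one exit time. Privacy then constrains only nearby exit times. The new step is to bound the information in a message by the pointwise range of its densities over all exit times. The proof is in Appendix F.

### 6.2 A stronger lower bound for small $\delta$

**Theorem 4.** *If $D\ge17$ and $H\ge32$, then for all $K\ge1$ and all $m\ge1$,*
$$R_K^\star(\epsilon,\delta,m)\ge c\min\Big\{HK,\ \frac{DH^2}{\log H}\min\Big\{\frac{\sqrt K}\epsilon,\frac1\delta\Big\}\Big\}.$$

The instance contains about $DH/\log H$ combination locks, each entered rarely. Opening a lock changes the rest of the trajectory, which one-stage privacy need not hide. But a partly correct guess changes only a few stages, so progress towards the code is hidden. The proof is in Appendix G.

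## 7 Comparison of regret for different privacy guarantees

Let $d\ge2$, $\delta>0$ and $K\ge\bar D^{22}\iota^6/\delta^2$. Then Theorems 2 and 3 match up to a factor $C\log^{5/4}H$. In particular, the optimal regret in this range is linear in the number of agents.

| Protected | Privacy | Order of regret |
|---|---|---|
| One stage | $(\epsilon,\delta)$, $\epsilon\ge1/H$ | $DH^{3/2}\sqrt{K/(\delta+\epsilon)}$ |
| One stage | $(\epsilon,\delta)$, $\epsilon\le1/H$ | $DH^{3/2}\sqrt{K/(\delta+H\epsilon^2)}$ |
| Whole trajectory | $(\epsilon,\delta)$ | $DH^{3/2}\sqrt{K/(\delta+\epsilon^2/H)}$ |
| Any $m$ | $(0,\delta)$ | $DH^{3/2}\sqrt{K/\delta}$ |
| Any $m$ | $(\epsilon,0)$ | at least $DH^2\sqrt K/(\epsilon\log H)$ |

Table 1: The first four rows are minimax rates in the range above. The last row is Theorem 4 for large $K$.

The first and last rows show that the optimal coefficient of $\sqrt K$ jumps at $\delta=0$ once $H$ is large. The next statement follows directly from Theorems 2 and 4.

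**Theorem 5.** *Fix $D\ge17$, $H\ge32$ and $\epsilon\in[1/H,1]$. If $\delta>0$ is fixed, or $\delta=K^{-a}$ with $0<a<1/2$, then*
$$\limsup_{K\to\infty}\frac{R^\star_K(\epsilon,\delta,1)}{\sqrt K}\le\frac{CDH^{3/2}\log^{5/4}H}{\sqrt\epsilon},$$
*and bounded noise attains this bound. If $\delta=0$, or $\delta=K^{-a}$ with $a>1/2$, then*
$$\liminf_{K\to\infty}\frac{R^\star_K(\epsilon,\delta,1)}{\sqrt K}\ge\frac{cDH^2}{\epsilon\log H}.$$

This supports the suggestion of TH that bounded noise can lower the regret, but two of their guarantees need correction. First, adding bounded Laplace noise does not give $(\epsilon,0)$ privacy, because a shift of the support produces outputs that were impossible before. Second, Theorem 3 gives linear regret at $(\epsilon,\delta)=(0,1/K)$. Hence no learner in our model has the logarithmic dependence on $1/\delta$ that their Theorems 5 and 6 state for uniform noise.

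## 8 Related Work

Regret under LDP for whole trajectories was introduced by Garcelon et al. (2021). The closest result to ours is that of Liao et al. (2021). For linear mixture MDPs, they give a $K^{3/4}$ upper bound and, for pure privacy with $\epsilon\le1$, a lower bound $\Omega(DH^{3/2}\sqrt K/\epsilon)$. Chen and Rakhlin (2025) obtain $\widetilde O(D^{3/2}\sqrt K/\epsilon)$ for linear contextual bandits with adversarial contexts.

For time-homogeneous tabular MDPs, Richard (2026) improves both upper and lower bounds. Yang (2026) proves a lower bound of order $H^2|\mathcal S|\sqrt K/\epsilon$ for a mechanism fixed in advance. All of these works protect the user's entire data.

Protecting one component is known elsewhere as event-level privacy (Dwork et al., 2010) or per-attribute privacy (Ghazi et al., 2022). Chen et al. (2023) use a Hamming adjacency between trajectories in multi-agent planning. We know of no earlier minimax regret bounds for episodic MDPs under such an adjacency.

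Several of our tools are standard. Combination locks and the disclosure mechanism are folklore. That pure LDP hides rare events goes back to Duchi et al. (2013). The Hellinger inequalities in Appendix A are of the kind used by Foster et al. (2021). Appendix B combines likelihood confidence sets with the barycentric spanners of Awerbuch and Kleinberg (2008). Appendix C uses the design of Kiefer and Wolfowitz (1960). Uniform noise with an atom is from Geng et al. (2019).

## 9 Discussion

For $\delta>0$ and large $K$, we have determined the optimal regret for every number of protected stages, up to logarithms in $H$. The weaker definition of TH then gives a real saving over protecting the whole trajectory. For $\delta\le\epsilon/\sqrt K$, a lower bound of order $DH^2\sqrt K/(\epsilon\log H)$ holds even for one protected stage. We do not prove a matching upper bound in that range, and the power of $\bar D$ in Theorem 2 is not optimized. Efficient algorithms, unknown rewards and varying initial states are not treated.

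The saving should be interpreted with care. Our algorithm discloses a trajectory with probability of order $\delta$, as $(\epsilon,\delta)$ privacy allows. Also, one-stage privacy does not prevent a state from being inferred from later states. Theorem 5 is therefore also a statement about how much these two relaxations permit when they are used together.

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.

Chen, B., Hawkins, C., Karabag, M. O., Neary, C., Hale, M., and Topcu, U. (2023). Differential privacy in cooperative multiagent planning. *arXiv:2301.08811*.

Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. *arXiv:2501.14928*.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013). Local privacy and statistical minimax rates. In *FOCS*.

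Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. In *STOC*.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. *arXiv:2112.13487*.

Garcelon, E., Perchet, V., Pike-Burke, C., and Pirotta, M. (2021). Local differential privacy for regret minimization in reinforcement learning. In *NeurIPS*.

Geng, Q., Ding, W., Guo, R., and Kumar, S. (2019). Optimal noise-adding mechanism in additive differential privacy. In *AISTATS*.

Ghazi, B., Kumar, R., Manurangsi, P., and Steinke, T. (2022). Algorithms with more granular differential privacy guarantees. *arXiv:2209.04053*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Liao, C., He, J., and Gu, Q. (2021). Locally differentially private reinforcement learning for linear mixture Markov decision processes. *arXiv:2110.10133*.

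Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21.

Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. *arXiv:2611.03026*.

Trivedi, P. and Hemachandra, N. Local differential privacy preserving mechanisms for multi-agent reinforcement learning. Preprint.

Yang, K. (2026). A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning. *arXiv:2612.20637*.

Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. In *COLT*.

## A Proof of linearization (Lemma 1)

For two laws $p,q$ at distance $\mathsf h$, the Cauchy–Schwarz and triangle inequalities give $\mathrm{TV}\le\mathsf h$ and
$$|\mathbb E_pg-\mathbb E_qg|\le\mathsf h\sqrt{2\mathbb E_pg^2+2\mathbb E_qg^2},\tag{2}$$
$$\mathbb E_pg\le2\mathbb E_qg+2\mathsf h^2\sup g\qquad(g\ge0).\tag{3}$$

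Given $\theta,\theta'$, let $\mathsf h_t$ be the distance between their transition laws at $(s_t,a_t)$. Then
$$\mathbb E^\pi_\theta\mathsf h_t^2\le4\mathsf h_\pi^2(\theta,\theta'),\qquad\mathsf h_\pi^2(\theta,\theta')\le H\sum_{t<H}\mathbb E^\pi_\theta\mathsf h_t^2.\tag{4}$$
Indeed, $(\mathbb E_\theta\mathsf h_t^2)^{1/2}$ is the distance between two laws of $s_{1:t+1}$. One uses $\theta$ throughout, and the other uses $\theta'$ for the last transition only. Both are within $\mathsf h_\pi$ of the law under $\theta'$, which proves the first bound. For the second, switch the stages from $\theta$ to $\theta'$ one at a time, starting with the last. The switch at stage $t$ moves the trajectory law by exactly $(\mathbb E_\theta\mathsf h_t^2)^{1/2}$.

Now let $G_t=\hat{\mathbb E}[F_b|s_{1:t}]$, and define
$$\Phi_t=\sum_{s'}\phi(s'|s_t,a_t)G_{t+1}(s_{1:t},s'),\qquad e_t=\langle\Phi_t,\theta_t-\hat\theta_t\rangle .$$
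Then $e_t=\mathbb E_\theta[G_{t+1}-G_t|s_{1:t}]$. By (R2), $G_1=0$ and $e_t=0$ for $t\notin I_b$. With $\Phi_H=0$, telescoping gives $\mathbb E_\theta Y_b=\sum_{t\in I_b}\mathbb E_\theta e_t$.

Take $x_{\pi,b}=(\hat{\mathbb E}\Phi_t)_{t\in I_b}$. Since $|e_t|\le2H\mathsf h_t$, (2) and (4) give $|\mathbb E_\theta e_t-\hat{\mathbb E}e_t|\le8H\mathsf h_\pi^2(\theta,\hat\theta)$. Summing over $t$ completes the proof. □

## B Proof of model estimation (Lemma 2)

**The procedure.** Let $\lambda_0=\log(2K|\Theta_0|)$, and let $\mathcal L_k(\theta)$ be the likelihood of the first $k-1$ messages of this step. Set $\mathcal C_1=\Theta_0$ and
$$\mathcal C_k=\{\theta\in\mathcal C_{k-1}:\mathcal L_k(\theta)\ge e^{-\lambda_0}\max_{\Theta_0}\mathcal L_k\}.$$
Choose $\pi_k\in\Pi$ to maximize the $\mathsf h_\pi$-diameter of $\mathcal C_k$. Output any $\hat\theta\in\mathcal C_{N+1}$. If a set is empty, choose arbitrarily.

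**Step 1: confidence sets.** The squared distance between two laws of message $j$ is $\delta\mathsf h^2_{\pi_j}$. Hence both
$$\frac{\mathcal L_k(\theta)}{\mathcal L_k(\theta^\star)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_k(\theta)}{\mathcal L_k(\theta^\star)}}\exp\Big(\frac\delta2\sum_{j<k}\mathsf h^2_{\pi_j}(\theta,\theta^\star)\Big)$$
are nonnegative supermartingales starting at 1. By Ville's inequality, with probability at least $1-1/K$ they stay below $e^{\lambda_0}$ for all $k$ and all $\theta\in\Theta_0$. On this event, $\theta^\star\in\mathcal C_k$ for all $k$, and
$$\sum_{j<k}\mathsf h^2_{\pi_j}(\theta,\theta^\star)\le3\lambda_0/\delta\qquad(\theta\in\mathcal C_k).\tag{5}$$

**Step 2: a convex surrogate.** For $z=(z_t)\in\mathbb R^{\bar D}$, with $0/0=0$, define
$$\psi_k(z)=\sum_{t<H}\mathbb E^{\pi_k}_{\theta^\star}\sum_{s'}\frac{\langle\phi(s'|s_t,a_t),z_t\rangle^2}{\mathbb P_t(s'|s_t,a_t)+|\langle\phi(s'|s_t,a_t),z_t\rangle|}.$$
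This function is even and convex, and $\psi_k(\alpha z)\le\alpha^2\psi_k(z)$ for $\alpha\ge1$. By (1), $\psi_k(z)\le2\sqrt H\|z\|_2$.

For $p,q\ge0$, the number $(\sqrt p-\sqrt q)^2$ lies between $1/4$ and $2$ times $(p-q)^2/(q+|p-q|)$. So (4) gives
$$\frac{\mathsf h^2_{\pi_k}(\theta,\theta^\star)}{2H}\le\psi_k(\theta-\theta^\star)\le16H\,\mathsf h^2_{\pi_k}(\theta,\theta^\star).$$

Put $\Gamma=48H\lambda_0/\delta$ and
$$\mathcal K_k=\Big\{z:\|z\|_2\le2\sqrt{\bar D},\ \sum_{j<k}\psi_j(z)\le\Gamma\Big\}.$$
These are nested symmetric convex bodies, and each contains the ball of radius $1/(2\sqrt HN)$. By (5), $\mathcal C_k-\theta^\star\subset\mathcal K_k$.

Let $d_*$ be the largest $\mathsf h_\pi$-diameter of $\mathcal C_{N+1}$ over $\pi\in\Pi$. We may assume $d_*>0$. By the choice of $\pi_k$, some member of $\mathcal C_k$ is at $\mathsf h_{\pi_k}$-distance at least $d_*/2$ from $\theta^\star$. So for every $k\le N$ there is $z^k\in\mathcal K_k$ with $\psi_k(z^k)\ge\zeta:=d_*^2/(8H)$.

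**Step 3: the volume decreases.** Let $Q=\lfloor4\bar D^4\Gamma/\zeta\rfloor+1$, and suppose $k+Q\le N+1$. Choose $f_1,\dots,f_{\bar D}\in\mathcal K_k$ with the largest absolute determinant. By Cramer's rule, every $z\in\mathcal K_k$ has coefficients in $[-1,1]$ in this basis. Therefore
$$\psi_j(z)\le\bar D^{-1}\sum_i\psi_j(\bar Df_i)\le\bar D\sum_i\psi_j(f_i).$$

Apply this to $z^j$ for $k\le j<k+Q$ and sum. Some basis vector $f$ then satisfies $\sum_j\psi_j(f)\ge Q\zeta/\bar D^2>4\bar D^2\Gamma$. Hence $f/(2\bar D)\notin\mathcal K_{k+Q}$.

It follows that the translates of $\mathcal K_{k+Q}$ by $0$ and $\pm f/\bar D$ are disjoint. All three lie in $(1+1/\bar D)\mathcal K_k$, so $\mathrm{vol}(\mathcal K_{k+Q})\le(e/3)\,\mathrm{vol}(\mathcal K_k)$.

Comparing the inner and outer balls, this can happen at most $C\bar D\iota$ times. Thus $N\le CQ\bar D\iota\le C\bar D^5\Gamma\iota/\zeta$. Since $\lambda_0\le C\bar D\iota$, we get $d_*^2\le CH^2\bar D^6\iota^2/(\delta N)\le\zeta_N$. □

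## C Proof of value estimation (Lemma 3)

If $\zeta_N>H^{-2}$, then $\beta_N>H$ and any estimates in $[0,H]$ will do. Assume $\zeta_N\le H^{-2}$.

Put $\sigma^2_{\pi,b}=\hat{\mathbb E}Y_b^2+v/H$ and $y_{\pi,b}=x_{\pi,b}/\sigma_{\pi,b}$. By (R3) and (3),
$$\sum_b\sigma_{\pi,b}^2\le2v,\qquad\mathbb E^\pi_{\theta^\star}Y_b^2\le2\sigma^2_{\pi,b}.$$

For each $b$, work in the span $E_b$ of $\{y_{\pi,b}:\pi\in\Pi\}$. Let $z_b$ be the projection of $(\theta^\star_t-\hat\theta_t)_{t\in I_b}$ onto $E_b$. Choose a distribution $\lambda$ on $\Pi$ that maximizes $\sum_b\log\det\Sigma_b$, where $\Sigma_b=\mathbb E_{\pi\sim\lambda}y_{\pi,b}y_{\pi,b}^\top$. Differentiating towards the point mass at any $\pi\in\Pi$ gives
$$\sum_b\|\Sigma_b^{-1/2}y_{\pi,b}\|^2\le\sum_b\dim E_b\le2DH.$$
By the Cauchy–Schwarz inequality,
$$\sum_b\|\Sigma_b^{-1/2}x_{\pi,b}\|\le2\sqrt{vDH}.\tag{6}$$

Draw the $N$ policies independently from $\lambda$. From each report, form $\xi_b=\Sigma_b^{-1/2}y_{\pi,b}Y_b/\sigma_{\pi,b}$. Then $\mathbb E\|\xi_b\|^2\le2Dw$. Every real function $g$ on $\Pi$ satisfies $\|\mathbb E_\lambda[\Sigma_b^{-1/2}y_{\pi,b}\,g(\pi)]\|\le\max|g|$. So Lemma 1 gives
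$$\|\mathbb E\xi_b-\Sigma_b^{1/2}z_b\|\le8H^2\zeta_N\sqrt{H/v}.$$

We use the geometric median of means (Minsker, 2015). Given $\alpha\le1/2$ and $N\ge C\log(1/\alpha)$ independent copies of a random vector $\xi$, it estimates $\mathbb E\xi$ within $C\sqrt{\mathbb E\|\xi\|^2\log(1/\alpha)/N}$ with probability at least $1-\alpha$. For smaller $N$, the estimate $0$ has the same guarantee.

Apply this with $\alpha=N/(HK)$ to obtain $\hat\xi_b$ for each $b$. Let $\hat V(\pi)$ be the projection onto $[0,H]$ of
$$V^\pi_{\hat\theta}+\sum_b\langle\Sigma_b^{-1/2}x_{\pi,b},\hat\xi_b\rangle .$$
By (R1), $V^\pi_{\theta^\star}=V^\pi_{\hat\theta}+\sum_b\mathbb E^\pi_{\theta^\star}Y_b$. With probability at least $1-N/K$, Lemma 1 and (6) therefore bound the error, for all $\pi\in\Pi$, by
$$2\sqrt{vDH}\Big(C\sqrt{\tfrac{Dw\log(HK/N)}N}+8H^2\zeta_N\sqrt{H/v}\Big)+8H^3\zeta_N\le\beta_N.\qquad\square$$

## D Proof for the stopped Laplace report (Theorem 1)

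### D.1 Privacy

Regard all $\tilde g_i,\tilde o_i,\tilde R_b$ as released, block by block. The centres are functions of earlier releases. So changing one stage affects only the conditional density of the releases of its own block.

Let that stage lie in $W_i$. For $t\in W_i$ we have $|\chi_t(y_t-c_b)|\le\rho_i+L\le2\rho_i$. Hence $g_i$ changes by at most $4\rho_i/u+1\le5\rho_i/u$. Each later $g_j$, and $R_b$, changes by at most 1. The fraction $o_i$ changes by at most $1/u$. Nothing else changes. The privacy loss is at most
$$\frac5{\gamma u}+\sum_{j\ge1}\frac1{\gamma2^jL}+\frac1{\gamma L}+\frac1{\gamma u}\le\frac8{\gamma u}\le\eta .$$
Changing $m$ stages costs at most $m\eta=\epsilon$.

### D.2 Properties (R1) and (R2)

In block $b<B$, pick one uniform stage from each window, independently. Let $T_b$ be the first pick with $\chi_t=1$. It exists because $\rho_{J-1}\ge H$. Given $\tau$ and $c_b$, it equals $t\in W_i$ with probability $u^{-1}\chi_t\prod_{j<i}o_j$.

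The noises are independent and centred, so
$$\bar U_b:=\mathbb E[U_b|\tau,c_b]=c_b+\sum_ig_i\prod_{j<i}o_j=\mathbb E[y_{T_b}|\tau,c_b].\tag{7}$$
With $T_0=1$ and $T_B=H$, it follows that $F_b=\mathbb E[M_{T_b}-M_{T_{b-1}}|\tau]$. This gives (R1).

Each $T_b$ is a stopping time for the filtration generated by the states together with all noises and picks. Let $I_b$ be the union of blocks $b-1$ and $b$, where block 0 is empty. By optional stopping, $\hat{\mathbb E}[F_b|s_{1:t}]=0$ for $t\le\min I_b$. Also, $F_b$ does not depend on the states after $I_b$. This gives (R2).

### D.3 Property (R3)

**One block.** Condition on $\tau$ and $c_b$, where $b<B$. Let $Z_b=\max_t|V_t(s_t)-c_b|$ over the block, and let $i_*$ be the least index with $\rho_{i_*}\ge Z_b$. Then $\rho_{i_*}\le2(Z_b+L)$, and $o_i=0$ for $i\ge i_*$.

For $X_i=\tilde g_i\prod_{j<i}\tilde o_j$ we have
$$\mathbb EX_i^2=(g_i^2+2\gamma^2\rho_i^2)\prod_{j<i}(o_j^2+2\gamma^2).$$
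Using $|g_i|\le2\rho_i$, $0\le o_j\le1$ and $(1+2\gamma^2)^J\le1+4J\gamma^2\le2$, we get
$$\mathrm{Var}X_i\le20J\gamma^2\rho_i^2\quad(i\le i_*),\qquad\mathrm{Var}X_i\le10\rho_{i_*}^2(8\gamma^2)^{i-i_*}\quad(i>i_*).$$
Summing the standard deviations gives
$$\sqrt{\mathrm{Var}\,U_b}\le27\sqrt J\gamma\rho_{i_*}\le(Z_b+L)/5.\tag{8}$$

**All blocks.** Let $\omega_b=\max_{I_b}M_t-\min_{I_b}M_t$. For $1\le b<B$, let $\nu_b^2=\mathbb E[(U_b-\bar U_b)^2|\tau]$. Set $\bar U_0=U_0$ and $\nu_0=0$.

Projection onto $[0,H]$ cannot increase the distance to $V_t(s_t)$. So (7) gives
$$Z_b\le\omega_b+2L+|U_{b-1}-\bar U_{b-1}|.$$
By (8), $\nu_b\le(\omega_b+3L+\nu_{b-1})/5$. Hence $\sum_b\nu_b^2\le\frac1{16}\sum_b(\omega_b+3L)^2$.

Each $Y_b$ is a difference of two averages of $M_t$ over $I_b$, plus at most two errors of the form $U-\bar U$ and at most two $\mathrm{Lap}(\gamma L)$ noises. Therefore
$$\sum_b\mathbb E[Y_b^2|\tau]\le C\sum_b(\omega_b^2+L^2).$$
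The right side is at most $CH^3$ for every $\tau$.

Finally, Doob's inequality gives $\hat{\mathbb E}\omega_b^2\le16\,\hat{\mathbb E}(M_{\max I_b}-M_{\min I_b})^2$. Each martingale increment is counted at most twice, so $\sum_b\hat{\mathbb E}\omega_b^2\le32H^2$. Since $BL^2\le2H^2$, (R3) holds with $v=CH^2$. □

## E Proof of the regret bound (Theorem 2)

**Choice of report.** If $\delta\ge\kappa/2$, use the disclosure report. Otherwise $\kappa\le2\min\{\eta,H\eta^2\}$. In that case, use the stopped Laplace report if $L\le H$. If $L>H$, use the Laplace report, for which $wv\le H^2L+2H/\eta^2$. In every case,
$$wv\le CH^2\log^{3/2}(H)/\kappa.\tag{9}$$

**Reduction to the net.** Replace $\theta^\star$ by its nearest point in $\Theta_0$. By (1), each transition law changes by at most $(HK)^{-2}$ in total variation. So the law of the whole interaction changes by at most $(HK)^{-1}$, and each policy value by at most $K^{-2}$. The regret changes by at most 3. We may therefore assume $\theta^\star\in\Theta_0$.

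**Summing over epochs.** Call epoch $N$ *accurate* if the conclusion of Lemma 3 holds. Given the past, this fails with probability at most $2N/K$.

If all earlier epochs were accurate, an optimal policy has survived, and every surviving policy is $4\beta_{N/2}$-optimal. Here $\beta_{1/2}=H$. The sets $\Pi$ are nested, so this gap bound remains valid in all later epochs, even if epoch $N$ fails. Summing over the epochs that start,
$$R_K\le\sum_N\Big(2N+\frac{2N}K\cdot K\Big)4\beta_{N/2}\le CD\sqrt{HwvK\log H}+\frac{C\bar D^{11}\iota^3}\delta .$$
We used $\sum_{N\le K}\sqrt{N\log(HK/N)}\le C\sqrt{K\log H}$, where $N$ ranges over powers of two. Substituting (9) gives the bound.

**Bounded support.** Condition each $\mathrm{Lap}(b)$ noise to have absolute value at most $b\log(16H/\delta)$. The noises remain independent and centred, and their variances decrease. So (R1)–(R3) persist.

A report contains at most $3H$ noises, so its law changes by at most $\delta/4$ in total variation. Since $(1+e^\epsilon)\delta/4\le\delta$, it is $(\epsilon,\delta,m)$-LDP.

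For disclosure, assign distinct labels in $[0,1]$ to the finitely many trajectories. Add to the label a noise that is 0 with probability $\delta/2$, and uniform on $[-1/\delta,1/\delta]$ otherwise. Any two output laws are within $\delta$ in total variation. Almost surely, the output is a label exactly when the noise is 0. This implements disclosure with probability $\delta/2$, which changes only the constants. □

## F Proof of the general lower bound (Theorem 3)

### F.1 An information inequality

**Lemma 4.** *Let $f_1,\dots,f_H$ be probability densities with $\int(f_t-e^\epsilon f_{t'})_+\le\delta$ whenever $|t-t'|\le m$. Let $\varrho=\max_tf_t-\min_tf_t$, pointwise. Then*
$$\int\min\Big\{\varrho,\frac{\varrho^2}{\min_tf_t}\Big\}\le CH\kappa .$$

*Proof.* Let $\mathcal T=\{1,1+m,1+2m,\dots\}\cap[H]$, so that $|\mathcal T|\le2H/m$. Form a tree on $[H]$ by joining consecutive points of $\mathcal T$, and joining every other point to the nearest point of $\mathcal T$ below it. On each edge,
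$$|f_t-f_{t'}|\le2\epsilon\min\{f_t,f_{t'}\}+(f_t-e^\epsilon f_{t'})_++(f_{t'}-e^\epsilon f_t)_+ .$$
Let $E$ be the sum of the last two terms over all edges. Then $\int E\le2H\delta$.

A path in the tree consists of edges within $\mathcal T$ and at most two other edges. Hence
$$\varrho\le6\epsilon\sum_{t\in\mathcal T}f_t+E .$$
Integrating gives $\int\varrho\le12H\eta+2H\delta$. This proves the lemma when $H\eta\ge1/48$.

Suppose $H\eta<1/48$. At points where $\varrho>2E$, we have $\varrho\le24H\eta\max_tf_t\le\frac12\max_tf_t$, and so $\varrho\le48H\eta\min_tf_t$. The integral is therefore at most $4H\delta+(48H\eta)^2\le CH\kappa$. □

### F.2 The instance

There are two states. The initial state $o$ has reward 0, and the absorbing state $g$ has reward 1. Each agent has actions $\{-1,1\}^{d-1}$, so a joint action has $N=n(d-1)\ge D/2$ coordinates.

Fix $\Delta\le1/(8NH)$ and $\mu_h\in\{-\Delta,\Delta\}^N$. At stage $h$, the state moves from $o$ to $g$ with probability
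$$\frac1{4H}+\langle a,\mu_h\rangle\in\Big[\frac1{8H},\frac3{8H}\Big].$$

Let $\mathbb P^0$ be the kernel for $\mu=0$. Assumption 1 holds with the following vectors, padded with zeros:
$$\phi(s'|s,a)=\Big(\frac{\sqrt3}2\mathbb P^0(s'|s),\ \frac{\mathbf 1\{s=o\}(\mathbf 1\{s'=g\}-\mathbf 1\{s'=o\})}{2\sqrt N}\,a\Big),\qquad\theta_h=\Big(\frac2{\sqrt3},2\sqrt N\mu_h\Big).$$

### F.3 Information and regret

Fix a policy and a mechanism. The trajectory is determined by the number $T\in[H]$ of stages spent at $o$. Every value of $T$ has probability at least $1/(16H)$, and $\Pr(T=H)\ge5/8$.

Let $f_t$ be the density of the message given $T=t$. The trajectories with $T=t$ and $T=t'$ differ in $|t-t'|$ components, so Lemma 4 applies.

Let $\mu^{h,i}$ be $\mu$ with the sign of $\mu_{h,i}$ reversed, where $h<H$. Let $f_{>h}$ be the message density given $T>h$, which is the same under both parameters. The two message densities $q_\mu$ and $q_{\mu^{h,i}}$ differ by at most $2\Delta|f_h-f_{>h}|$. Also,
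$$q_{\mu^{h,i}}\ge\max\Big\{\frac1{16H}\sum_tf_t,\ \frac58f_{>h},\ \min_tf_t\Big\}.$$

We have $(f_h-f_{>h})^2\le\min\{\varrho(f_h+f_{>h}),\varrho^2\}$. Bounding KL by $\chi^2$ gives, for each $i$,
$$\sum_{h<H}\mathrm{KL}(q_\mu\|q_{\mu^{h,i}})\le4\Delta^2\cdot18H\int\min\Big\{\varrho,\frac{\varrho^2}{\min_tf_t}\Big\}\le C\Delta^2H^2\kappa .$$

Let $P_\mu$ be the law of the learner's whole record. By the chain rule, the average of $\mathrm{KL}(P_\mu\|P_{\mu^{h,i}})$ over $i$ and $h\le H/2$ is at most $CK\Delta^2H\kappa$. Choose
$$\Delta=\min\big\{1/(8NH),\ c/\sqrt{KH\kappa}\big\},$$
so that this average is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$.

Draw $\mu$ uniformly. In each episode, the expected fraction of pairs $(h,i)$ with $h\le H/2$ for which the action at $o$ has the wrong sign is then at least $1/4$.

For these stages, the optimal values satisfy $V^\star_{h+1}(g)-V^\star_{h+1}(o)\ge\frac58(H-h)\ge5H/16$. The state at stage $h$ is $o$ with probability at least $5/8$. By the performance difference identity, each wrong sign costs at least $\frac58\cdot2\Delta\cdot\frac{5H}{16}$. The average regret is therefore at least $cKNH^2\Delta$, which is the stated bound. □

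## G Proof of the lower bound for small $\delta$ (Theorem 4)

It suffices to treat $m=1$. By group privacy, trajectories that differ in at most $j$ components have $(j\epsilon,je^{j\epsilon}\delta)$-indistinguishable messages. The same holds for two trajectory laws that can be coupled to differ in at most $j$ components.

### G.1 The instance

Put
$$N=\Big\lfloor\frac{D-1}{16}\Big\rfloor,\qquad\ell=\lceil2\log_2H\rceil,\qquad J=\Big\lfloor\frac H{2(\ell+1)}\Big\rfloor\ge1,$$
and fix $p\le1/(8NJ)$.

The states are $o,g,y,x_1,\dots,x_N$, each tagged with the stage. The initial state is $o$. The state $g$ is absorbing with reward 1, and all other rewards are 0. Agent 1 has 16 actions, and every other agent has one.

Divide the first $J(\ell+1)$ stages into $J$ segments of length $\ell+1$. At the first stage of a segment, $o$ moves to each $x_i$ with probability $p$, and to $y$ with probability $1/(8J)$. In all other cases, $o$ stays at $o$.

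The state $y$ persists for the remaining $\ell$ stages of the segment and then moves to $g$. Its purpose is to mask the rare correct guesses.

Each pair of a segment and an index $i$ is a *lock*, with a code in $[16]^\ell$. The code has one digit for each of the remaining $\ell$ stages. At $x_i$, playing the correct digit keeps the state at $x_i$, or moves it to $g$ after the last digit. A wrong digit moves it to $o$.

Let $\mathbb P^0$ be the kernel in which every digit is wrong. Let $\mathbb P^{i,a}$ be the signed correction that makes action $a$ correct at $x_i$. At most one correction is nonzero at any state-action pair. So Assumption 1 holds with
$$\phi=\tfrac1{\sqrt2}\big(\mathbb P^0,(\mathbb P^{i,a})_{i,a}\big),\qquad\theta_h=\sqrt2\,\big(1,(\mathbf 1\{a\text{ is correct at }x_i\text{ at stage }h\})_{i,a}\big),$$
padded with zeros. Indeed, $1+16N\le D$ and $\|\theta_h\|^2\le2+2N\le D$.

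A policy makes one guess for each lock. Under any policy, $g$ is reached from $o$ with probability at most $NJp+1/8\le1/4$. So each segment starts at $o$ with probability at least $3/4$. At the end of any segment, $V^\star(g)\ge H/2$ and $V^\star(o)\le H/4$. Applying the performance difference identity segment by segment gives
$$\max_{\pi'}V^{\pi'}_\theta-V_\theta^\pi\ge\frac{3pH}{16}\cdot\#\{\text{locks guessed wrongly by }\pi\}.\tag{10}$$

### G.2 Information about one lock

Fix one lock and the codes of all the others. In the *null model*, this lock is never entered, and its probability $p$ is added to staying at $o$. The null model does not depend on the lock's code $z$.

Fix a policy and a mechanism. Let $u\in\{0,\dots,\ell\}$ be the length of the common prefix of the guess and $z$. Condition on starting the lock's segment at $o$. Let $f_o$, $f_y$ and $f$ be the message densities given that the next state is $o$, is $y$, or is in this lock, respectively.

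If $W\le1$ is the probability of starting the segment at $o$, then
$$q_z-q_{\rm null}=Wp(f-f_o),\qquad q_z\ge W\bar f,\qquad\text{where }\bar f=\tfrac34f_o+pf+\tfrac1{8J}f_y .$$
Hence
$$\mathrm{KL}(q_{\rm null}\|q_z)\le X:=\int\frac{p^2(f-f_o)^2}{\bar f}.$$

Put $\Lambda=p^2\epsilon^2+p\delta$. Suppose the trajectories behind $f$ and $f_o$ can be coupled to differ in at most $j$ components. Let
$$E=(f-e^{j\epsilon}f_o)_++(f_o-e^{j\epsilon}f)_+ .$$
Then $|f-f_o|\le(e^{j\epsilon}-1)f_o+E$. Moreover, $pE\le\bar f$ and $\int E\le2je^{j\epsilon}\delta$. It follows that
$$X\le\tfrac83p^2(e^{j\epsilon}-1)^2+2p\int E\le4j^2e^{2j\epsilon}\Lambda.\tag{11}$$

**Case 1: $u<\ell$.** The trajectory returns to $o$ after $u+1$ stages in the lock. The policy is Markov, so all other components can be coupled to agree. Thus (11) holds with $j=u+1$.

**Case 2: $u=\ell$ and $\epsilon\le1/H$.** Using (11) with $j=H$ gives $X\le CH^2\Lambda$.

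**Case 3: $u=\ell$ and $\epsilon>1/H$.** The trajectories behind $f$ and $f_y$ can be coupled to differ in $\ell$ components. So $f\le e^\ell f_y+E'$ for some $E'\ge0$ with $\int E'\le\ell e^\ell\delta$. Using $(f-f_o)^2\le f_o^2+f^2$ and $p^2\le H^2p^2\epsilon^2$, we get
$$X\le\tfrac43p^2+8Je^\ell p^2+p\ell e^\ell\delta\le CH^3e^\ell\Lambda .$$

For a uniform code, the prefix length equals $u$ with probability at most $16^{-u}$. Since $e^2<16$ and $(e/16)^\ell\le H^{-4}$,
$$\mathbb E_z\,\mathrm{KL}(q_{\rm null}\|q_z)\le\Lambda\Big(\sum_{u\ge0}\frac{4(u+1)^2e^{2u+2}}{16^u}+CH^3(e/16)^\ell\Big)\le C\Lambda .$$

### G.3 Regret

Under the null model, the learner's record is independent of $z$. So the chain rule gives $\mathbb E_z\mathrm{KL}(P_{\rm null}\|P_z)\le CK\Lambda$. Choose
$$p=c\min\Big\{\frac1{NJ},\ \frac1{\epsilon\sqrt K},\ \frac1{\delta K}\Big\},$$
with $c\le1/8$ small enough that this average divergence is at most $1/8$. Then $\mathbb E_z\mathrm{TV}(P_{\rm null},P_z)\le1/4$. In any given episode, the lock is therefore guessed correctly with probability at most $16^{-\ell}+1/4\le1/2$.

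Now draw all codes independently and uniformly. By (10), the average regret is at least $\frac3{32}KNJpH$. Since $NJ\ge cDH/\log H$, the theorem follows. □
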